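# Incentivizing Exploration of Correlated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays myopic agents to pull the arms of a discounted Bayesian bandit with non-negative rewards. For independent arms, Frazier, Kempe, Kleinberg and Kleinberg determined the fraction of the optimal reward OPT that an expected budget of $b\cdot\mathrm{OPT}$ guarantees, and they asked about correlated arms. We consider arms that form independent clusters of size at most $d$, with arbitrary correlation inside each cluster. For every $d\ge2$, we show that the supremum of the fractions that can be guaranteed at all discount factors is exactly

$$F_d(b)=\inf_{0\le p<1}\frac{(d-1)^{-p}\,(1-pe^{1-p})+pb}{1-p}.$$

The matching examples have discount factors tending to 1. The budget needed to approach the optimal reward, which is $\mathrm{OPT}$ for independent arms, becomes $(e-1+\ln(d-1))\cdot\mathrm{OPT}$. In particular, the known tradeoff already fails for independent *pairs* of arms. If cluster sizes are unrestricted, then at every discount factor, no finite $b$ guarantees a positive fraction of OPT. The proof also bounds how much the optimal value of a clustered bandit can drop under steeper discounting. This bound is tight as the discount factors tend to 1.

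*Additional Key Words and Phrases:* multi-armed bandits; correlated arms; bandit superprocesses; incentives

## 1. INTRODUCTION

An organization that learns from the choices of self-interested people often wants an option tried because of what it reveals about *other* options.

- *Product ratings.* Reviews of a manufacturer's cheapest product say something about the rest of its line.
- *Citizen science.* A survey of a dull site can indicate which nearby sites deserve a visit.
- *Research funding.* An unrewarding replication study can identify the most promising of several projects.

Such spillovers change the cost of incentives. When options are independent, good news from an experiment makes the option being tested more attractive, and the next experiment becomes cheaper. When options are correlated, good news may instead make a rival option more attractive, and the experiment becomes more expensive to finish. We determine the worst-case size of this effect.

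We use the multi-armed bandit (MAB) model of Frazier et al. [2014]. In each round, a new agent sees the full history and pulls the arm that maximizes posterior mean reward plus the payment offered for it. The principal discounts rewards and payments by $\gamma\in(0,1)$. Let OPT be the best expected reward she could obtain by pulling the arms herself. For independent arms and $b\le\gamma$, Frazier et al. showed that expected payments of $b\cdot\mathrm{OPT}$ secure a worst-case fraction $1-(\sqrt\gamma-\sqrt b)^2$ of OPT, up to an arbitrarily small loss. The guarantee valid at all discount factors is thus $2\sqrt b-b$ for $b\le1$. They left correlated arms as an open direction.

We let the arms be partitioned into independent *clusters*. A pull may reveal anything about the arms in its own cluster. Call $(\rho,b)\in[0,1]\times[0,\infty)$ *$d$-achievable at $\gamma$* if every instance with non-negative rewards and clusters of at most $d$ arms has a policy with expected reward at least $\rho\cdot\mathrm{OPT}$ and expected payment at most $b\cdot\mathrm{OPT}$. The number of clusters is arbitrary. For $d\ge2$, define

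$$\alpha_d(p)=(d-1)^{-p}\cdot\frac{1-pe^{1-p}}{1-p},\qquad F_d(b)=\inf_{0\le p<1}\Big(\alpha_d(p)+\frac{p}{1-p}\,b\Big).$$

**THEOREM 1.1.** *Let $\rho\in[0,1]$ and $b\ge0$.*

1. *If $d\ge2$ and $\rho>F_d(b)$, then for all $\gamma$ sufficiently close to 1, $(\rho,b)$ is not $d$-achievable at $\gamma$.*
2. *If $d\ge2$ and $\rho<F_d(b)$, then $(\rho,b)$ is $d$-achievable at every $\gamma$.*
3. *If $\rho>0$ and $\gamma$ is fixed, then for all sufficiently large $d$, $(\rho,b)$ is not $d$-achievable at $\gamma$.*

The negative parts hold even in the ordinary Bayesian model, where each arm's rewards are i.i.d. given a latent parameter and only rewards are observed.

The curve $F_d$ first reaches 1 at $b=e-1+\ln(d-1)$, and it is asymptotic to $\sqrt{2b/(d-1)}$ as $b\to0$ (Proposition 3.4). Table I shows the effect of allowing pairs.

*Table I. Fraction of OPT guaranteed at all discount factors (rounded).*

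| | $b=0.01$ | $b=0.25$ | $b=1$ | $b=e-1$ |
|---|---|---|---|---|
| Independent arms | 0.19 | 0.75 | 1 | 1 |
| Independent pairs | 0.14 | 0.60 | 0.94 | 1 |

For the positive part, we follow the plan of Frazier et al.: penalize payments with a Lagrange multiplier, and then trade the penalty for a steeper discount factor $\eta$. Their comparison between two discount factors is false for clusters, and we replace it with the following theorem. Here $\mathrm{OPT}_\gamma$ is the optimal discounted reward multiplied by $1-\gamma$.

**THEOREM 1.2.** *Let $d\ge2$, $p\in(0,1)$ and $\eta=\frac{(1-p)\gamma}{1-p\gamma}$. Every instance with non-negative rewards and independent clusters of at most $d$ arms satisfies $\mathrm{OPT}_\eta\ge\alpha_d(p)\cdot\mathrm{OPT}_\gamma$. For each $d$ and $p$, no larger constant is valid for all $\gamma$.*

For independent arms, the corresponding constant is $1-p$. It is obtained by simulating a good policy while skipping a random set of arms. Our policy skips a random set of clusters and also gives each remaining cluster a random deadline. When a deadline expires, the policy stops learning and commits to that cluster's best arm. With the right deadline distribution, this matches our examples for every $d$ and $p$.

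### Related Work

The closest work is that of Frazier et al. [2014]. From it we take the model, the Lagrangian approach, the formula for $\eta$, random censorship, and the use of monotone discounted means to analyze censorship. The deadlines, their analysis, and the hard instances are new. Han et al. [2015] extend the independent-arm tradeoff to agents who value money differently.

Payments for exploration have also been studied with regret as the objective [Chen et al. 2018; Wang and Huang 2018], including in contextual bandits [Agrawal and Tulabandhula 2020]. Another line of work creates incentives by withholding the history [Kremer et al. 2013; Mansour et al. 2015]. These results do not give a worst-case discounted tradeoff for correlated priors.

Bandits with independent clusters of dependent arms were studied without incentives by Pandey et al. [2007] and Brown and Smith [2013]. They are bandit superprocesses [Whittle 1980], in which the best action within one cluster can depend on the other clusters. Accordingly, we use no index theorem. Comparisons across horizons for independent martingale arms appear in [Goel et al. 2009; Guha et al. 2010]. Our Bayesian examples use the secret sharing scheme of Shamir [1979].

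## 2. DEFINITIONS AND PRELIMINARIES

An instance has finitely many arms, partitioned into clusters. Each cluster has a publicly observed state $x$, which determines a finite mean reward $\mu_i(x)\ge0$ for each of its arms $i$. Pulling an arm moves its cluster to a new state $x'$, according to a known transition kernel for that arm. Other clusters do not change. Means are martingales: whichever arm of the cluster is pulled,

$$\mathbb E[\mu_i(x')\mid x]=\mu_i(x)\quad\text{for every arm $i$ of the cluster.}$$

Clusters of size one give the model of Frazier et al.

In a *Bayesian instance*, each cluster has an independent latent parameter. Given the parameters, all pulls are independent, and each arm has a fixed non-negative reward distribution determined by its cluster's parameter. This is a special case of our model: the state of a cluster is the list of its observed pulls and rewards, and $\mu_i$ is the posterior mean.

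A policy $\mathcal A$ chooses arms adaptively and may randomize. Let $r_t$ be the current mean of the arm it chooses in round $t$, and let $m_t$ be the largest current mean. Ties are broken in the principal's favor, so the required payment is $m_t-r_t$. We normalize by $1-\gamma$ and write

$$R^\gamma(\mathcal A)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad C^\gamma(\mathcal A)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t(m_t-r_t).$$

Both quantities are at most the sum of the initial means. Let $\mathrm{OPT}_\gamma=\sup_{\mathcal A}R^\gamma(\mathcal A)$. We ignore the trivial case $\mathrm{OPT}_\gamma=0$.

Given $d\ge2$ and $p\in[0,1)$, we use throughout the notation

$$\kappa=d-1,\quad s=1-p,\quad\lambda=\frac ps,\quad\eta=\frac{s\gamma}{1-p\gamma},\quad Z=\frac{e^{-s}-p}{s}>0,\quad\alpha=\alpha_d(p).$$

Direct calculation gives

$$\frac\gamma\eta=1+\lambda(1-\gamma),\qquad\frac{\eta}{1-\eta}=\frac{s\gamma}{1-\gamma},\tag{1}$$

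$$\alpha=\kappa^{-p}Ze^s,\qquad Ze^s=1-\lambda(e^s-1).\tag{2}$$

The *Lagrangian value* of an instance is $L_\lambda=\sup_{\mathcal A}\big(R^\gamma(\mathcal A)-\lambda C^\gamma(\mathcal A)\big)$.

## 3. MAIN RESULT AND PROOF

**Proof of Theorem 1.1.** The negative parts rest on the instances constructed in Section 7.

**LEMMA 3.1.** *Let $p\in(0,1)$ and $\epsilon>0$.*

*(a) For fixed $d\ge2$ and every $\gamma$ sufficiently close to 1, some Bayesian instance with clusters of size $d$ has $L_\lambda\le(\alpha_d(p)+\epsilon)\,\mathrm{OPT}_\gamma$.*

*(b) For fixed $\gamma$ and every sufficiently large $d$, some Bayesian instance with one cluster of size $d$ has $L_\lambda\le\epsilon\,\mathrm{OPT}_\gamma$.*

A policy that respects the budget earns at most $L_\lambda+\lambda b\,\mathrm{OPT}_\gamma$. If $1\ge\rho>F_d(b)$, we can choose $p\in(0,1)$ and $\epsilon>0$ with $\alpha_d(p)+\epsilon+\lambda b<\rho$. Then (a) proves part 1. For part 3, choose $p,\epsilon>0$ with $\epsilon+\lambda b<\rho$ and apply (b).

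For part 2, we need two more lemmas, proved in Sections 4 and 6.

**LEMMA 3.2.** *Every instance satisfies $L_\lambda\ge\mathrm{OPT}_\eta$.*

**LEMMA 3.3.** *For every instance and every $b>0$, there is a $\lambda\ge0$ such that*

$$\sup\{R^\gamma(\mathcal A):C^\gamma(\mathcal A)\le b\,\mathrm{OPT}_\gamma\}\ \ge\ L_\lambda+\lambda b\,\mathrm{OPT}_\gamma.$$

Lemma 3.2 and Theorem 1.2, which is proved in Section 5, give $L_\lambda\ge\alpha_d(p)\,\mathrm{OPT}_\gamma$. This also holds trivially at $p=0$. By Lemma 3.3, the supremum of the rewards available with budget $b>0$ is at least $F_d(b)\,\mathrm{OPT}_\gamma$. For $b=0$ there is nothing to prove, because $F_d(0)=0$. □

The shape of the frontier is described by the following proposition.

**PROPOSITION 3.4.** *Fix $d\ge2$.*

1. *$F_d(b)=1$ if and only if $b\ge e-1+\ln(d-1)$.*
2. *$F_d(b)<2\sqrt b-b$ for all $b\in(0,1]$.*
3. *$F_d(b)\sim\sqrt{2b/(d-1)}$ as $b\to0$.*

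**Proof.** By (2), $\alpha$ is the product of $\kappa^{-p}$ and $1-\lambda(e^s-1)$, both of which lie in $(0,1]$. Hence

$$1-\alpha\le p\ln\kappa+\lambda(e^s-1)\le\lambda(\ln\kappa+e-1).$$

Moreover, $(1-\alpha)/\lambda\to\ln\kappa+e-1$ as $p\to0$. This proves the first claim, and the second claim for $b=1$.

For $b<1$, take $s=\sqrt b$. Then $\alpha<1-\lambda s=s$, so $F_d(b)<s+\lambda b=2\sqrt b-b$.

Finally, $\alpha$ is positive and continuous for $s\in(0,1]$, so near-minimizers have $s\to0$ as $b\to0$. In that range, $\alpha\sim s/(2\kappa)$ and $\lambda\sim1/s$. The minimum of $s/(2\kappa)+b/s$ is $\sqrt{2b/\kappa}$. □

## 4. FROM INCENTIVES TO RANDOM STOPPING: PROOF OF LEMMA 3.2

Frazier et al. cancel payments against myopic rounds interleaved with exploration. We obtain the same cancellation by placing all myopic rounds at the end, which requires no independence.

Fix a policy $\mathcal A$ and let $q=\eta/\gamma$. Draw an independent time $\sigma\ge0$ with $\Pr[\sigma>t]=q^{t+1}$. By (1), $\Pr[\sigma=t]=\lambda(1-\gamma)q^{t+1}$. Pay the agents to follow $\mathcal A$ before round $\sigma$, and pay nothing from then on.

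The process $m_t$ is a maximum of martingales, and hence a submartingale under every policy. The rounds from $\sigma$ onward therefore contribute at least $\gamma^\sigma m_\sigma$ in conditional expectation. With expectations taken along a run of $\mathcal A$, we get

$$\begin{aligned}L_\lambda&\ge\sum_{t\ge0}(1-\gamma)\gamma^tq^{t+1}\,\mathbb E\big[r_t-\lambda(m_t-r_t)+\lambda m_t\big]\\&=(1-\gamma)(1+\lambda)q\sum_{t\ge0}\eta^t\,\mathbb E[r_t].\end{aligned}$$

By (1), $(1-\gamma)(1+\lambda)q=1-\eta$, so the last expression equals $R^\eta(\mathcal A)$. Taking the supremum over $\mathcal A$ proves the lemma. □

## 5. CENSORSHIP WITH DEADLINES: PROOF OF THEOREM 1.2

Tightness follows from Lemmas 3.1(a) and 3.2. For the inequality, we turn an arbitrary policy $\mathcal A$ into a policy $\mathcal A'$ with $R^\eta(\mathcal A')\ge\alpha R^\gamma(\mathcal A)$.

The construction is governed by two non-negative functions of a real variable $t\ge0$:

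$$u(t)=\begin{cases}e^{-t}-p,&t\le s,\\ sZe^{-(t-s)/s},&t>s,\end{cases}\qquad c(t)=\begin{cases}\lambda(1-e^{-t}),&t\le s,\\0,&t>s.\end{cases}$$

Informally, $u$ is the discounted probability of still following $\mathcal A$ in a given cluster, and $c$ is the discounted rate of committing there. The function $u$ is continuous and decreasing, with $u(0)=s$. For $t\ne s$,

$$-u'=u/s+c.\tag{3}$$

The first lemma is the inequality that determines $\alpha$.

**LEMMA 5.1.** *Let $r,m,S,y$ be bounded, measurable, non-negative functions on $[0,\infty)$. Suppose that $S$ and $y$ are non-increasing and that $y\le r\le S\le\kappa m+y$. Then*

$$\int_0^\infty\Big(\frac{u}{s}\,r+c\,m\Big)dt\ \ge\ \alpha\int_0^\infty e^{-t}\,r\,dt.$$

**Proof.** Let $h(t)=u(t)/s-\alpha e^{-t}$ and $t^*=s(1+\ln\kappa)\ge s$. The function $e^tu(t)/s$ is decreasing, and by (2) it equals $\alpha$ at $t^*$. So $h\ge0$ before $t^*$ and $h\le0$ after $t^*$. Integration gives

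$$\int_0^sc=\lambda(s-1+e^{-s})=pZ,\qquad\int_{t^*}^\infty h=\frac{sZ}\kappa-\frac Z\kappa=-\frac{pZ}\kappa.\tag{4}$$

Put $g=h-c/\kappa$. On $[0,s]$, we have

$$hr+cm\ \ge\ hy+\frac c\kappa(S-y)\ \ge\ gy+\frac c\kappa S(s).$$

On $(s,t^*]$, the expression $hr+cm$ is non-negative. After $t^*$, it is at least $h\cdot S(s)$. By (4), the terms involving $S(s)$ cancel, and so

$$\int_0^\infty(hr+cm)\ \ge\ \int_0^sgy.$$

By (3), on $[0,s]$ we have $g(t)=(1-\alpha)e^{-t}-(1+1/\kappa)c(t)$, which is non-increasing. Since $\kappa\ge1$ and $1-\alpha\ge\lambda(e^s-1)$,

$$\int_0^sg\ \ge\ \lambda(e^s-1)(1-e^{-s})-2\lambda(s-1+e^{-s})=\lambda(e^s-e^{-s}-2s)\ \ge\ 0.$$

Chebyshev's integral inequality for the non-increasing functions $g$ and $y$ now gives $\int_0^sgy\ge\frac1s\int_0^sg\int_0^sy\ge0$. □

We pass to discrete time using Poisson weights, as in the standard uniformization of Markov chains. Let $\nu=\gamma/(1-\gamma)$ and $P_j(t)=e^{-\nu t}(\nu t)^j/j!$. Then $\nu P_j$ is a probability density on $[0,\infty)$, and

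$$\int_0^\infty e^{-t}P_j(t)\,dt=(1-\gamma)\gamma^j.\tag{5}$$

Define $a_j=\int_0^\infty(u/s)P_j$ and $c_j=\int_0^\infty cP_j$.

**LEMMA 5.2.** *There is a random variable $K\in\{0,1,\dots,\infty\}$ such that, for every integer $j\ge0$,*

$$s(1-\eta)\eta^j\Pr[K>j]=a_j,\qquad s\eta^j\Pr[K=j]=c_j,\qquad p+s\eta^j\Pr[K\ge j]\ge\gamma^j.$$

**Proof.** Let $v_0=s$ and $v_{j+1}=\nu\int_0^\infty uP_j$. By (1), $a_j=(1-\eta)v_{j+1}/\eta$. We have $P_j'=\nu(P_{j-1}-P_j)$, where $P_{-1}=0$. Multiplying (3) by $P_j$ and integrating by parts gives $a_j+c_j=v_j-v_{j+1}$. Hence

$$v_j-v_{j+1}/\eta=c_j\ge0.$$

The sequence $v_j/(s\eta^j)$ is therefore non-negative and non-increasing, and it starts at 1. Take it to be $\Pr[K\ge j]$. The two equalities follow.

For the inequality, we claim that $p+u(t)\ge e^{-t}$ for all $t$. Equality holds on $[0,s]$. For $t>s$, the derivative of $e^t(p+u)$ is $pe^t(1-u/s)\ge0$, which proves the claim. By (5),

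$$p+v_{j+1}=\int_0^\infty(p+u)\,\nu P_j\ \ge\ \gamma^{j+1}.$$

Also $p+v_0=1$. □

**The policy.** Independently for each cluster $B$, mark $B$ as *censored* with probability $p$, and draw a deadline $K_B$ distributed as $K$. The policy $\mathcal A'$ simulates $\mathcal A$. When the simulation asks for its $(j+1)$-st pull in $B$, there are three cases.

1. If $B$ is censored, sample the transition privately. No real round elapses.
2. If $B$ is uncensored and $j<K_B$, make the pull and report the outcome to the simulation.
3. If $B$ is uncensored and $j=K_B$, *commit*: choose an arm of $B$ with the largest current mean and pull it forever.

If the simulation remains in censored clusters forever, $\mathcal A'$ pulls arbitrary arms, whose rewards we ignore. For the analysis, continue the simulation privately after a commitment. The simulated run then has the law of a run of $\mathcal A$ and is independent of all marks and deadlines.

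**Proof of Theorem 1.2.** Fix a cluster $B$. For notational purposes, pad it to $d$ arms with arms of mean zero that are never pulled. Just before its $(j+1)$-st simulated pull, define:

- $r_{B,j}$, the mean of the arm about to be pulled;
- $m_{B,j}$, $y_{B,j}$ and $S_{B,j}$, the maximum, minimum and sum of the $d$ means;
- $D_{B,j}=\prod_{B'\ne B}\gamma^{n_{B'}}$, where $n_{B'}$ is the number of simulated pulls so far in $B'$.

If this pull never occurs, set all five variables to zero. Grouping the rewards of $\mathcal A$ by cluster gives

$$R^\gamma(\mathcal A)=\sum_B\sum_{j\ge0}(1-\gamma)\gamma^j\,\mathbb E[D_{B,j}r_{B,j}].\tag{6}$$

Now consider $\mathcal A'$. By the martingale property, committing in real round $t$ to an arm of mean $m$ has conditional expected value $\eta^tm$. We credit this amount at the moment of commitment.

Condition on the simulated run, and consider the $(j+1)$-st pull in $B$. Each other cluster $B'$ multiplies the real value of this step by a factor. The factor is $1$ if $B'$ is censored, $\eta^{n_{B'}}$ if $B'$ is uncensored and $K_{B'}\ge n_{B'}$, and $0$ otherwise. These factors are independent, and by Lemma 5.2 their expectations are at least $\gamma^{n_{B'}}$. By the same lemma, averaging over the mark and deadline of $B$ itself gives $a_jr_{B,j}+c_jm_{B,j}$. Therefore

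$$R^\eta(\mathcal A')\ge\sum_B\sum_{j\ge0}\mathbb E\big[D_{B,j}(a_jr_{B,j}+c_jm_{B,j})\big].\tag{7}$$

We compare (6) and (7) one cluster at a time. Define

$$r(t)=\sum_{j\ge0}P_j(t)\,\mathbb E[D_{B,j}r_{B,j}],$$

and define $m(t)$, $S(t)$ and $y(t)$ in the same way. The inequalities $y\le r\le S\le\kappa m+y$ hold at every pull, so they hold for these functions.

A pull preserves the expected sum of the means. By concavity, it cannot increase their expected minimum. Furthermore, $D_{B,j}$ is known before the outcome of the $(j+1)$-st pull, and $D_{B,j+1}\le D_{B,j}$. It follows that $\mathbb E[D_{B,j}S_{B,j}]$ and $\mathbb E[D_{B,j}y_{B,j}]$ are non-increasing in $j$. The Poisson distribution is stochastically increasing in its mean, so $S(t)$ and $y(t)$ are non-increasing in $t$. All four functions are bounded by the initial sum of the means.

By (5), cluster $B$ contributes $\int e^{-t}r$ to (6). It contributes $\int(ur/s+cm)$ to the right side of (7). Applying Lemma 5.1 and summing over clusters gives $R^\eta(\mathcal A')\ge\alpha R^\gamma(\mathcal A)$. □

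## 6. MEETING THE BUDGET: PROOF OF LEMMA 3.3

For $x\ge0$, let $f(x)$ be the supremum of $R^\gamma(\mathcal A)/\mathrm{OPT}_\gamma$ over policies with $C^\gamma(\mathcal A)\le x\,\mathrm{OPT}_\gamma$. The myopic policy is always feasible. The function $f$ is bounded and non-decreasing. It is concave, because the principal can randomize between policies at the outset. Thus $f$ has a supergradient $\lambda\ge0$ at $b>0$.

A policy that pays $x\,\mathrm{OPT}_\gamma$ earns at most $(f(b)+\lambda(x-b))\,\mathrm{OPT}_\gamma$. Hence $L_\lambda\le(f(b)-\lambda b)\,\mathrm{OPT}_\gamma$, as required. □

## 7. A MATCHING LOWER BOUND: SCOUTS AND PROSPECTS

We now prove Lemma 3.1. Each cluster has one *scout*, which yields information but no reward, and $\kappa$ *prospects*, which yield reward but no information. Scouting first tests whether the cluster is any good, and then narrows down which prospect is best. While the news stays good, the leading prospect's mean rises just fast enough for the payments to cancel the benefit of continuing.

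We first give Markov instances and then convert them into Bayesian ones.

**The instance.** Let $\delta=1/\eta-1=(1-\gamma)/(s\gamma)$. Choose an integer $J\ge0$ with $J\delta<1$. Let $I=\lfloor\ln\kappa/\ln(1/\eta)\rfloor$ and $n=J+I$. For $0\le j\le n$, set

$$\pi_j=1-\delta\min(j,J),\qquad w_j=\eta^{-\max(j-J,0)},\qquad\phi_j=\frac{w_j-1}{\kappa-1},\qquad M_j=\frac{w_j}{\pi_j}.$$

When $\kappa=1$, take $\phi_j=0$. The $\phi_j$ are non-decreasing and lie in $[0,1]$.

There are $N$ independent, identical clusters. A cluster is either *dead*, with all means zero, or at a *stage* $j$ with a designated *leader* $\ell$ among its prospects. At stage $j$, the scout has mean zero and prospect $i$ has mean

$$\frac{1-\phi_j+\kappa\phi_j\mathbf 1[i=\ell]}{\pi_j}.$$

The leader thus has the largest mean, $M_j$. Every cluster starts at stage 0.

Only a scout pull at a stage $j<n$ changes the state. With probability $\pi_{j+1}/\pi_j$ the cluster advances to stage $j+1$, and otherwise it dies. On advancing, it keeps its leader with probability $\phi_j/\phi_{j+1}$, where $0/0=1$. Otherwise the leader is redrawn uniformly from all $\kappa$ prospects.

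Given that the cluster advances, the expected numerator of the mean of prospect $i$ is

$$1-\phi_{j+1}+\kappa\phi_j\mathbf 1[i=\ell]+(\phi_{j+1}-\phi_j),$$

which equals the old numerator. The survival probability compensates for the change in the denominator. So the means are martingales.

**The Lagrangian value is at most 1.** Let $U_B=M_j$ if cluster $B$ is at stage $j$, and $U_B=1$ if it is dead. Define the potential

$$\Phi=1+\sum_B(U_B-1).$$

Initially $\Phi=1$, and at all times $\Phi\ge U_B\ge1$. We claim that every pull satisfies

$$(1-\gamma)\big(r_t-\lambda(m_t-r_t)\big)+\gamma\,\mathbb E[\Phi_{t+1}\mid\text{history and chosen arm}]\ \le\ \Phi_t.\tag{8}$$

A pull that cannot change the state satisfies (8), because $r_t\le\Phi_t$ and $m_t\ge r_t$. Now consider a scout pull in $B$ at stage $j<n$. The expected new value of $U_B$ is

$$\frac{w_{j+1}+\pi_j-\pi_{j+1}}{\pi_j}=\frac{U_B}\eta,$$

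because the numerator is $1+\delta$ for $j<J$ and $w_j/\eta$ for $j\ge J$. Also $r_t=0$ and $m_t\ge U_B$. By (1), the left side of (8) is at most

$$-\lambda(1-\gamma)U_B+\frac\gamma\eta U_B+\gamma(\Phi_t-U_B)=U_B+\gamma(\Phi_t-U_B)\le\Phi_t.$$

Multiplying (8) by $\gamma^t$, taking expectations and summing gives $L_\lambda\le1$.

**The optimum is large.** Scout the clusters one at a time, moving on whenever one dies. As soon as a cluster reaches stage $n$, pull its leader forever. A cluster dies on each of its first $J$ pulls with unconditional probability $\delta$, and it reaches stage $n$ with probability $\pi_n$. This policy therefore earns at least

$$W_N=\gamma^nw_n\sum_{i=0}^{N-1}\xi^i,\qquad\text{where}\quad\xi=\sum_{j=1}^J\delta\gamma^j=\frac{1-\gamma^J}s<1.$$

For part (a), take $J=\lceil1/\delta\rceil-1$. As $\gamma\to1$, we have $\gamma^J\to e^{-s}$, and hence $1-\xi\to Z$. Also $w_n=\eta^{-I}\to\kappa$ and $\ln\gamma/\ln\eta\to s$, so $\gamma^I\to\kappa^{-s}$. Consequently,

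$$\lim_{\gamma\to1}\ \lim_{N\to\infty}W_N=\frac{e^{-s}\kappa^{1-s}}Z=\frac1\alpha.$$

For part (b), fix $\gamma$ and take $J=0$ and $N=1$. Then $W_1=(\gamma/\eta)^I$, which tends to infinity with $d$. This proves both parts for Markov instances.

**Making the instance Bayesian.** Fix all the parameters above. Choose a small $\tau>0$ and a large prime $Q$, and encode the finitely many cluster states as elements of $\mathbb F_Q$. The latent parameter of a cluster has two parts:

- the random sequence $x_1,\dots,x_n$ of states that the Markov cluster visits under $n$ scout pulls from its initial state $x_0$;
- polynomials $f_1,\dots,f_n$ over $\mathbb F_Q$, where $f_j$ has degree at most $j-1$, constant term $x_j$, and independent uniform remaining coefficients.

A scout pull draws a uniform nonzero $\zeta\in\mathbb F_Q$. Its reward is a number in $[0,\tau]$ that injectively encodes $(\zeta,f_1(\zeta),\dots,f_n(\zeta))$. A pull of prospect $i$ yields a *jackpot* of $1+\mu_i(x_n)/\tau$ with probability $\tau$, and zero otherwise. Each arm's rewards are i.i.d. given the parameter.

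Evaluations at $j\le n$ distinct nonzero points determine $x_1,\dots,x_j$. The evaluations of the later polynomials at those points are uniform and independent of the state sequence. A zero reward from a prospect reveals nothing, since its probability does not depend on the parameter.

Until the first jackpot, each cluster therefore follows the Markov cluster, except that a repeated $\zeta$ leaves its state unchanged. In state $x_j$, prospect $i$ has posterior mean $\mu_i(x_j)+\tau$, and the scout has posterior mean at most $\tau$.

In particular, scouting a live cluster $B$ still costs at least $U_B$, and the expected new value of $U_B$ is at most $U_B/\eta$. If we freeze $\Phi$ at the first jackpot, then (8) holds up to and including that round, with $(1-\gamma)\tau$ added to its right side. A jackpot has probability at most $\tau$ in each round, and no mean ever exceeds $M_n+\tau$. Hence

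$$L_\lambda\le1+\tau+\frac{\tau(M_n+\tau)}{1-\gamma}.$$

The probability that some scout repeats a point within its first $n$ pulls is at most $Nn^2/(Q-1)$. This event is independent of the latent parameters, so

$$\mathrm{OPT}_\gamma\ge\Big(1-\frac{Nn^2}{Q-1}\Big)W_N.$$

Taking $\tau$ small and $Q$ large completes the proof of Lemma 3.1. □

## 8. CONCLUSIONS

We have determined the reward–payment tradeoff that holds uniformly over discount factors when arms form independent clusters of bounded size. The square-root tradeoff for independent arms fails as soon as pairs are allowed. Beyond pairs, the budget needed to approach the optimum grows logarithmically in the cluster size, regardless of the number of clusters.

For fixed $\gamma<1$ and $d\ge2$, we have proved that $F_d$ is a valid guarantee, but we have not determined the exact frontier. Our policy also takes a near-optimal policy for the problem without incentives as a black box, and we make no claim that one can be computed efficiently.

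It remains to understand which other restrictions on correlation keep exploration affordable. A Lipschitz condition on the mean rewards does not suffice by itself: our examples have bounded means, so they can be rescaled to satisfy such a condition for any metric on their arms. Since the examples rely on carefully timed information, restrictions on the observation noise seem more promising.

## REFERENCES

P. Agrawal and T. Tulabandhula. 2020. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853.

D. B. Brown and J. E. Smith. 2013. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research* 61, 3, 644–665.

B. Chen, P. Frazier, and D. Kempe. 2018. Incentivizing exploration by heterogeneous users. In *Proc. COLT*.

P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. 2014. Incentivizing exploration. In *Proc. ACM EC*.

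A. Goel, S. Khanna, and B. Null. 2009. The ratio index for budgeted learning, with applications. In *Proc. SODA*, 18–27.

S. Guha, K. Munagala, and M. Pál. 2010. Multiarmed bandit problems with delayed feedback. arXiv:1011.1161.

L. Han, D. Kempe, and R. Qiang. 2015. Incentivizing exploration with heterogeneous value of money. In *Proc. WINE*. arXiv:1512.08427.

I. Kremer, Y. Mansour, and M. Perry. 2013. Implementing the "wisdom of the crowd". In *Proc. ACM EC*, 605–606.

Y. Mansour, A. Slivkins, and V. Syrgkanis. 2015. Bayesian incentive-compatible bandit exploration. In *Proc. ACM EC*. arXiv:1502.04147.

S. Pandey, D. Chakrabarti, and D. Agarwal. 2007. Multi-armed bandit problems with dependent arms. In *Proc. ICML*.

A. Shamir. 1979. How to share a secret. *Communications of the ACM* 22, 11, 612–613.

S. Wang and L. Huang. 2018. Multi-armed bandits with compensation. In *Proc. NeurIPS*.

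P. Whittle. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42, 2, 143–149.
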